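# The Exact Order of the Generalization Gap of Bilinear Models for Matching Queries and Documents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilinear matching models map a query and a document into a latent space and score the pair by a dot product. Their training data are hierarchical: queries are sampled first, and documents are then sampled for each query. Wu, Lu and Li (2013) bounded the generalization gap of these models by the Frobenius norm of the product of the two mappings. We prove a bound that is never larger, needs no further assumption, and is additive in the complexities of the two mappings. The bound also identifies which part of each complexity must be paid for with queries and which part can be paid for with documents. For Partial Least Squares (PLS), Regularized Mapping to Latent Structures (RMLS) and a family of intermediate models, we prove a matching lower bound. The two bounds agree up to absolute constants for every number of queries, every allocation of documents to queries, every level of within-query coherence, and every sufficiently small failure probability. For RMLS, the product of the two feature dimensions is replaced by a sparsity-weighted sum.

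**Keywords:** web search, bilinear matching, hierarchical sampling, generalization analysis, minimax lower bounds

## 1. Introduction

Search engines and recommender systems must score pairs of objects that lie in different feature spaces. A common solution learns linear mappings $L_x,L_y$ and uses the score $x^\top L_xL_y^\top y$. Wu et al. (2013) developed this into a framework containing PLS and RMLS. Suppose that there are $n$ queries, and let $n^y$ be the harmonic mean of the numbers of documents per query. Their main theorem states that, with probability at least $1-2\delta$, the uniform gap between the empirical and expected objectives satisfies

$$D(\mathcal S)\le\Big(2CR+RB\sqrt{2\log(1/\delta)}\Big)\Big(\frac1{\sqrt{nn^y}}+\frac1{\sqrt n}\Big).\tag{1}$$

Here $R$ bounds the response, $B$ bounds the product of the two embedding lengths, and $C$ bounds $\|L_xL_y^\top\|_F$.

This bound has two limitations. First, $C$ can be multiplicative in the sizes of the mappings. For RMLS with feature dimensions $d_x,d_y$, the bound asks for a number of queries proportional to $d_xd_y$. Second, the right side of (1) changes by at most a factor of two as $n^y$ runs from $1$ to $\infty$. It therefore cannot tell us when additional documents are useful.

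This paper removes both limitations. The value of documents turns out to be governed by a coherence parameter $\rho\in[0,1]$, which measures how much the documents of one query have in common. The value $\rho=1$ imposes no restriction.

We make three contributions: 1) an upper bound for the whole framework that implies (1) and is additive in the two mappings (Theorem 3); 2) a converse that matches it in all parameters simultaneously, together with a lower bound for arbitrary learning algorithms (Theorems 4 and 5); 3) the exact order of the worst-case gap for PLS and RMLS (Theorems 6 and 7). For RMLS with at most $m_x$ and $m_y$ nonzero features, $d_xd_y$ becomes $m_yd_x+m_xd_y$.

## 2. Related Work

The closest work is Wu et al. (2013). We keep their setting and their division of the gap into a document part and a query part. Two-layer analysis of this kind goes back to Chen et al. (2010), who studied ranking. In multitask learning, Maurer et al. (2016) showed that different components of a model can be charged to different sample sizes. Our bound has a similar effect, and we determine its exact extent for matching models.

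For independent pairs, scores given by dot products are usually analyzed by vector contraction (Maurer, 2016). This gives additive bounds at a cost in the latent dimension $d$. The bounds of Lei et al. (2023) carry a factor $\sqrt d$, and the dual-encoder bound of Zhao and Li (2026) multiplies the per-coordinate complexities by $d$. The distribution-free estimate of Sun et al. (2026) for bilinear retrieval has the same Frobenius form as (1). Our bound has neither an explicit factor in $d$ nor a logarithmic loss.

In collaborative filtering, Srebro and Shraibman (2005) bounded the Rademacher complexity of the max-norm ball using Grothendieck's inequality, and Cai and Zhou (2013) proved related minimax bounds. With one-hot features and $\rho=1$, our RMLS upper bound reduces to the max-norm rate. That argument is tied to row-norm constraints, while ours applies to arbitrary hypothesis spaces.

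Several of our tools come from probability in Banach spaces. Writing a Euclidean norm as a Gaussian $L_1$ norm is classical, as is applying contraction to $L_1$ norms (Ledoux and Talagrand, 1991). The function $\Psi$ below is a variant of the $\ell_1$–$\ell_2$ interpolation functional of Johnson and Schechtman (1989) and Montgomery-Smith (1990). Lemma 3 adapts their estimates, and its second part uses Montgomery-Smith's blocking argument. Lemma 4 uses Assouad's method (Tsybakov, 2009).

## 3. The Matching Framework

Let $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ lie in the Euclidean unit balls, and let the response satisfy $0\le r(x,y)\le R$. A *design* is a fixed list of positive integers $n_1,\dots,n_n$.

**Assumption 1** *The queries $x_1,\dots,x_n$ are i.i.d. Given the queries, the documents $y_{ij}\sim P(y\mid x_i)$, $j\le n_i$, are independent. The responses are $r_{ij}=r(x_i,y_{ij})$.*

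For $I\subset[n]=\{1,\dots,n\}$, we write

$$v(I)=\sum_{i\in I}\frac1{n_i},\qquad n^y=\frac n{v([n])},\qquad N=nn^y,\qquad N_+=\sum_in_i .$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.1 Model

A hypothesis is a pair $L=(L_x,L_y)$ from compact sets $\mathcal H_x\subset\mathbb R^{d_x\times d}$ and $\mathcal H_y\subset\mathbb R^{d_y\times d}$. Its score is $g_L(x,y)=x^\top L_xL_y^\top y$. The two objectives and the gap are

$$U(L)=\mathbb E[r\,g_L(x,y)],\qquad \hat U(L)=\frac1n\sum_i\frac1{n_i}\sum_jr_{ij}\,g_L(x_i,y_{ij}),\qquad D(\mathcal S)=\sup_L|\hat U(L)-U(L)| .$$

Let $B_x=\sup\|L_x^\top x\|$ and $F_x=\sup\|L_x\|_F$, with suprema over $\mathcal H_x$ and $\mathcal X$. Define $B_y,F_y$ in the same way, and let $A_y=\sup\|L_y\|_{\rm op}$. The smallest admissible constants in (1) are $B=B_xB_y$ and $C=\sup\|L_xL_y^\top\|_F$. We assume $B>0$ and define the effective dimensions

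$$p=F_x^2/B_x^2,\qquad q=F_y^2/B_y^2,\qquad a=A_y^2/B_y^2 .$$

They satisfy $p\ge1$ and $1\le a\le q$.

Let $\mu(x)=\mathbb E[r(x,y)\,y\mid x]$. We denote by $\mathcal P_\rho$ the set of distributions, together with their response functions, for which $\|\mu(x)\|\le\rho R$ almost surely. Every distribution belongs to $\mathcal P_1$. If the documents of each query are mutually orthogonal and each has conditional probability at most $1/k$, one may take $\rho=k^{-1/2}$. We put

$$\beta=\min\{1,\rho\sqrt a\},\qquad\text{so that}\qquad \|L_y^\top\mu(x)\|\le R\min\{B_y,\rho A_y\}=R\beta B_y .\tag{2}$$

### 3.2 Special Cases

In **PLS**, $\mathcal X$ and $\mathcal Y$ are the unit balls, and both mappings have $d$ orthonormal columns.

In **RMLS**, $\mathcal X$ consists of the vectors in the unit ball with at most $m_x\le d_x$ nonzero entries. Each row of $L_x$ has $\ell_1$ norm at most $\lambda_x$ and $\ell_2$ norm at most $\theta_x$. The document side is defined likewise. We write $\kappa_x=\min(\lambda_x,\theta_x)$, $\kappa_y=\min(\lambda_y,\theta_y)$ and $\kappa=\kappa_x\kappa_y$.

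## 4. Generalization Analysis

We first prove upper bounds for the framework, then show that they are attained, and finally specialize them to PLS and RMLS. Proofs are in Appendix B.

The design enters through the function

$$\Psi(u,k)=\frac1n\min_{J\subset[n]}\Big\{\sum_{i\in J}\min\big(1,\sqrt{u/n_i}\big)+\sqrt{k\,v(J^c)}\Big\},\qquad u,k>0 .$$

The queries in $J$ are charged individually, and the others benefit from averaging. Appendix A shows that

$$\Psi(u,k)\le\min\big\{1,\sqrt{u/n^y},\sqrt{k/N}\big\},\quad\text{with equality when all }n_i\text{ are equal}.\tag{3}$$

For $\delta\in(0,1)$, put $\tau=\frac12\log(1/\delta)$ and

$$\Phi_1=\Psi(1,p)+\Psi(a,q),\qquad\Phi_2=\min\Big\{\beta,\sqrt{\frac{\beta^2p+\rho^2q}{n}}\Big\},$$

$$\Gamma_1=\Psi(\tau,\tau),\qquad\Gamma_2=\beta\min\big\{1,\sqrt{\tau/n}\big\}.$$

Let $\Phi=\Phi_1+\Phi_2$ and $\Gamma=\Gamma_1+\Gamma_2$.

### 4.1 Upper Bounds

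Let $\bar U(L)=\frac1n\sum_ig_L(x_i,\mu(x_i))$. Then $D(\mathcal S)\le D_1+D_2$, where $D_1=\sup_L|\hat U-\bar U|$ is due to sampling documents and $D_2=\sup_L|\bar U-U|$ is due to sampling queries. Theorems 1–3 hold for every model, every design and every distribution in $\mathcal P_\rho$.

**Theorem 1** *We have $\mathbb ED_1\le E_1:=R\min\{C/\sqrt N,\ 10B\Phi_1\}$. With probability at least $1-\delta$, $D_1\le E_1+2RB\Gamma_1$.*

Coherence enters only in the query part.

**Theorem 2** *We have $\mathbb ED_2\le E_2:=R\min\{\rho C/\sqrt n,\ 10B\Phi_2\}$. With probability at least $1-\delta$, $D_2\le E_2+2RB\Gamma_2$.*

A union bound gives the main upper bound.

**Theorem 3** *With probability at least $1-2\delta$,*

$$D(\mathcal S)\le R\min\Big\{C\Big(\frac1{\sqrt N}+\frac\rho{\sqrt n}\Big),\ 10B\Phi\Big\}+2RB\Gamma .\tag{4}$$

By (3), $2\Gamma\le\sqrt{2\log(1/\delta)}\,(N^{-1/2}+n^{-1/2})$. The first entry of the minimum therefore already gives (1) with $C$ in place of $2C$. The second entry gives

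$$D(\mathcal S)\lesssim RB\sqrt{\frac{p+q+\tau}{N}+\frac{\beta^2(p+\tau)+\rho^2q}{n}}.\tag{5}$$

In particular, with no restriction on the distribution,

$$D(\mathcal S)\lesssim R\,\frac{B_yF_x+B_xF_y+B\sqrt\tau}{\sqrt n},$$

whereas $C$ can be as large as $F_xF_y$.

### 4.2 Lower Bounds

A converse requires hypothesis spaces that are as rich as their radii suggest.

**Definition 1** *An $(s,t,w)$-grid consists of queries $x^k\in\mathcal X$ ($k\le s$, repetitions allowed) and documents $y^{klj}\in\mathcal Y$ ($l\le t$, $j\le w$) such that:*

1. *for each $k$, the $tw$ documents $y^{klj}$ are orthonormal;*
2. *for each $\varepsilon\in\{\pm1\}^{s\times t}$, some $L$ satisfies $g_L(x^k,y^{klj})=B\varepsilon_{kl}$ for all $k,l,j$.*

*A model is **full** if $c\mathcal X\subset\mathcal X$ for $0<c\le1$, $\mathcal Y=-\mathcal Y$, and it has an $(s_1,1,w_1)$-grid and an $(s_2,t_2,1)$-grid with*

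$$s_1\ge p/2,\qquad w_1,t_2\ge a/2,\qquad s_2t_2\ge q/2 .$$

Appendix B.5 shows that PLS and RMLS are full. It also constructs a full model for every triple of positive integers with $a\le q\le pa$.

Let $\mathfrak D_\delta$ be the smallest number such that $\Pr(D(\mathcal S)>\mathfrak D_\delta)\le2\delta$ for all distributions in $\mathcal P_\rho$. This is the best possible right side in (4).

**Theorem 4** *There is an absolute constant $\delta_0>0$ such that, for every full model, every design, every $\rho\in[0,1]$ and every $\delta\le\delta_0$,*

$$\sup_{\mathcal P_\rho}\mathbb ED(\mathcal S)\asymp RB\Phi,\qquad\mathfrak D_\delta\asymp RB(\Phi+\Gamma).$$

Another algorithm might still do better than maximizing $\hat U$. To examine this, define the excess risk of $\hat L\in\mathcal H_x\times\mathcal H_y$ as $\max_LU(L)-U(\hat L)$, and put

$$\Lambda(M)=\min\Big\{\beta,\sqrt{\frac{\beta^2p+\rho^2q}{n}+\frac{p+q}{M}}\Big\}.$$

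**Theorem 5** *In every model, a maximizer of $\hat U$ has expected excess risk $\lesssim RB\Lambda(N)$ on $\mathcal P_\rho$. In a full model, every algorithm has worst-case expected excess risk $\gtrsim RB\Lambda(N_+)$ on $\mathcal P_\rho$.*

The two orders agree if $N_+\lesssim N$. Since $\rho\le\beta$, they also agree if $n^y\ge\rho^{-2}$. In the original setting $\rho=1$, empirical maximization is therefore minimax optimal up to constants for every design.

### 4.3 Bounds for PLS and RMLS

**Theorem 6** *PLS is full, with $B=a=1$ and $p=q=d$. For $\delta\le\delta_0$,*

$$\mathfrak D_\delta\asymp R\Big[\Psi(1,d)+\Psi(\tau,\tau)+\rho\min\Big\{1,\sqrt{\frac{d+\tau}n}\Big\}\Big]\lesssim R\sqrt{\frac{d+\tau}{n}\Big(\rho^2+\frac1{n^y}\Big)} .$$

**Theorem 7** *For every $d\ge1$, RMLS is full, with $B=\kappa\sqrt{m_xm_y}$, $p=d_x/m_x$ and $a=q=d_y/m_y$. For $\delta\le\delta_0$,*

$$\mathfrak D_\delta\asymp RB(\Phi+\Gamma)\lesssim R\kappa\sqrt{\frac{m_yd_x+m_xd_y+m_xm_y\tau}{N}+\frac{(d_x+m_x\tau)\min(m_y,\rho^2d_y)+\rho^2m_xd_y}{n}} .$$

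*For $\rho=1$ and every design,*

$$\mathfrak D_\delta\asymp R\kappa\min\Big\{\sqrt{m_xm_y},\ \sqrt{\frac{m_yd_x+m_xd_y+m_xm_y\tau}{n}}\Big\}.$$

## 5. Discussion

### 5.1 Comparison with Earlier Bounds

Table 1 compares the complexity terms for RMLS at $\rho=1$. The middle rows show what the cited techniques give when applied directly to this model; they are not statements from those papers. In this special case, Grothendieck's inequality followed by scalar contraction is an alternative route to our upper bound.

| Argument | Coefficient of $R\kappa/\sqrt n$ |
|---|---|
| Wu et al. (2013, Theorem 5) | at least $\sqrt{d_xd_y}$ |
| Vector contraction (Maurer, 2016; Lei et al., 2023) | $\sqrt{d\,(m_yd_x+m_xd_y)}$ |
| Counting sign matrices (Srebro and Shraibman, 2005) | $\sqrt{m_xm_y(d_x+d_y)}$ |
| Theorem 7, with matching lower bound | $\sqrt{m_yd_x+m_xd_y}$ |

Table 1: Complexity terms for RMLS, up to absolute constants.

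For a sense of scale, the larger data set of Wu et al. (2013) has $d_xd_y\approx3\cdot10^{13}$. Using its average sparsities as stand-ins for $m_x$ and $m_y$ gives $m_yd_x+m_xd_y\approx8\cdot10^7$.

### 5.2 The Value of Additional Documents

If $n^y\ge\rho^{-2}$, then (3) gives $\Phi_1\le2\Phi_2$, so further documents do not change the order of the worst-case expected gap. In particular, one document per query is enough when $\rho=1$.

For less coherent documents, the situation is different. If $\rho^2q\le p$, then $\mathbb ED(\mathcal S)\lesssim RB(\sqrt{p/n}+\sqrt{q/N})$. The document mapping is then charged to $N$, and its effective dimension may far exceed the number of queries.

### 5.3 Scope of the Lower Bounds

Our constructions use signed features, as the assumptions of (1) allow. Some such freedom is necessary in Theorem 5. With nonnegative features, $\mathbb E[r\,xy^\top]$ is entrywise nonnegative. The RMLS objective is then maximized, for every distribution, by taking all rows equal to $\kappa_xe_1^\top$ and $\kappa_ye_1^\top$. This is the argument of Wu et al. (2013, Appendix A), which remains valid under the $\ell_2$ constraints.

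## 6. Conclusion

We have strengthened the generalization bound of the bilinear matching framework and determined the worst-case gap of every full model, including PLS and RMLS, up to absolute constants. For excess risk one case remains open. When $\rho$ is small and the design is very unbalanced, the two bounds in Theorem 5 can differ.

## Appendix A. Properties of Ψ

The function $\Psi$ is nondecreasing in each argument. Comparing terms in its definition gives

$$\Psi(cu,ck)\le\sqrt c\,\Psi(u,k)\qquad(c\ge1).\tag{6}$$

Taking $J=\emptyset$, or taking $J=[n]$ and using Jensen's inequality, proves the inequality in (3). When all $n_i$ are equal, the expression being minimized is concave in $|J|$. One of these two choices is then optimal, which proves the equality.

We also have

$$n\Psi(k,k)=\min_J\big\{|J|+\sqrt{k\,v(J^c)}\big\}.\tag{7}$$

The inequality "$\le$" is immediate. For the reverse, remove from an optimal $J$ each $i$ with $n_i>k$. Each removal lowers the sum by $\sqrt{k/n_i}$ and raises the square root by at most that amount.

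## Appendix B. Proofs of Theorems

By scaling we take $R=1$. The letter $\sigma$ denotes independent uniform signs. We use the following standard facts.

- **Symmetrization.** For independent processes $\phi_k(\cdot)$, $\mathbb E\sup\sum_k(\phi_k-\mathbb E\phi_k)\le2\,\mathbb E\sup\sum_k\sigma_k\phi_k$.
- **Contraction.** For 1-Lipschitz $\psi_k$ and bounded $T\subset\mathbb R^m$, $\mathbb E\sup_{z\in T}\sum_k\sigma_k\psi_k(z_k)\le\mathbb E\sup_{z\in T}\sum_k\sigma_kz_k$ (Ledoux and Talagrand, 1991, Section 4.2).
- **Bounded differences.** If a function of independent variables changes by at most $c_k$ when the $k$th variable changes, then with probability at least $1-\delta$ it exceeds its mean by at most $(\tau\sum_kc_k^2)^{1/2}$ (McDiarmid, 1989).
- **Paley–Zygmund.** For $W\ge0$ and $0<c<1$, $\Pr(W\ge c\,\mathbb EW)\ge(1-c)^2(\mathbb EW)^2/\mathbb EW^2$.

In B.1 and B.2 we replace $\mathcal H_x$ by $\mathcal H_x\cup(-\mathcal H_x)$. This changes neither the parameters nor $D_1,D_2$, and lets us drop the absolute values around sums of scores.

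### B.1 Proof of Theorem 1

We begin with two lemmas.

**Lemma 1** *For fixed vectors $z_k$ and matrices $W$ with any given number of columns,*

$$\mathbb E\sup_{\|W\|_F\le F}\sum_k\sigma_k\|W^\top z_k\|\le\sqrt{\pi/2}\;F\Big(\sum_k\|z_k\|^2\Big)^{1/2}.$$

**Proof** Let $G$ be a standard Gaussian vector, and let $Q(\sigma)=\sup_{\|u\|\le1}\sum_k\sigma_k|\langle u,z_k\rangle|\ge0$. For each $\sigma$ and $W$, homogeneity gives

$$\sum_k\sigma_k\|W^\top z_k\|=\sqrt{\pi/2}\;\mathbb E_G\sum_k\sigma_k|\langle WG,z_k\rangle|\le\sqrt{\pi/2}\;Q(\sigma)\,\mathbb E\|WG\|\le\sqrt{\pi/2}\;F\,Q(\sigma).$$

By contraction, $\mathbb EQ\le\mathbb E\|\sum_k\sigma_kz_k\|\le(\sum_k\|z_k\|^2)^{1/2}$. ∎

**Lemma 2** *Let $x_k\in\mathcal X$, $z_k\in\mathbb R^{d_y}$ and $b_k>0$ satisfy $\|L_y^\top z_k\|\le b_kB_y$ for all $L_y\in\mathcal H_y$. Then*

$$\mathbb E\sup_L\sum_k\sigma_kg_L(x_k,z_k)\le2\sqrt\pi\,B\Big(p\sum_kb_k^2+q\sum_k\|z_k\|^2\Big)^{1/2}.$$

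**Proof** Define

$$W=\begin{pmatrix}L_x/F_x\\ L_y/F_y\end{pmatrix},\qquad w_k^\pm=\begin{pmatrix}\sqrt p\,b_kx_k\\ \pm\sqrt q\,z_k\end{pmatrix}.$$

Then $\|W\|_F\le\sqrt2$, and $W^\top w_k^\pm=b_kL_x^\top x_k/B_x\pm L_y^\top z_k/B_y$ has norm at most $2b_k$. Polarization gives

$$g_L(x_k,z_k)=B\,\frac{\|W^\top w_k^+\|^2-\|W^\top w_k^-\|^2}{4b_k}.$$

The map $z\mapsto z^2/(4b_k)$ is 1-Lipschitz on $[0,2b_k]$. Split the supremum into its two parts, and apply contraction and then Lemma 1 to each. Each part contributes at most $\sqrt\pi\,B(\sum_k\|w_k^\pm\|^2)^{1/2}$, and $\|w_k^\pm\|^2\le pb_k^2+q\|z_k\|^2$. ∎

**Proof of Theorem 1** We condition on the queries; none of the bounds below depends on them. Put

$$\xi_i=\frac1{n_i}\sum_jr_{ij}y_{ij}-\mu(x_i),\qquad\Delta(I)=\sup_L\sum_{i\in I}g_L(x_i,\xi_i).$$

Then $nD_1=\Delta([n])$, and $\Delta$ is subadditive over disjoint sets. The $\xi_i$ are independent and centered. For each fixed $L_y$,

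$$\mathbb E\|\xi_i\|^2\le1/n_i,\qquad\mathbb E\|L_y^\top\xi_i\|^2\le B_y^2/n_i .$$

By Cauchy–Schwarz, $\mathbb E\Delta([n])\le C\,\mathbb E\|\sum_ix_i\xi_i^\top\|_F\le C\sqrt{v([n])}$. This gives $\mathbb ED_1\le C/\sqrt N$.

For the other bound, we estimate $\mathbb E\Delta(I)$ in three ways.

(a) Since $\|L_y^\top\xi_i\|\le\min(2B_y,A_y\|\xi_i\|)$,

$$\mathbb E\Delta(I)\le2B\sum_{i\in I}\min\big(1,\sqrt{a/n_i}\big).$$

(b) We have $\Delta(I)\le B_x\sup_{L_y}\sum_{i\in I}\|L_y^\top\xi_i\|$. Center each norm at its mean, which is at most $B_y/\sqrt{n_i}$. Symmetrization over $i$ and Lemma 1 give

$$\mathbb E\Delta(I)\le B\sum_{i\in I}n_i^{-1/2}+B\sqrt{2\pi q\,v(I)} .$$

(c) Symmetrize over the pairs $(i,j)$, and apply Lemma 2 with $z_{ij}=r_{ij}y_{ij}/n_i$ and $b_{ij}=1/n_i$. This gives

$$\mathbb E\Delta(I)\le4\sqrt\pi\,B\sqrt{(p+q)\,v(I)} .$$

Let $I$ and $J$ attain the minima in $\Psi(1,p)$ and $\Psi(a,q)$, respectively. Use (a) on $J$, (b) on $I\setminus J$, and (c) on $(I\cup J)^c$. We obtain

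$$\frac{\mathbb E\Delta([n])}B\le\sum_{i\in I}n_i^{-1/2}+4\sqrt\pi\sqrt{p\,v(I^c)}+2\sum_{i\in J}\min\big(1,\sqrt{a/n_i}\big)+\big(\sqrt{2\pi}+4\sqrt\pi\big)\sqrt{q\,v(J^c)} .$$

The right side is at most $10n\Phi_1$.

For the deviation bound, let $J$ attain (7) with $k=\tau$. We always have $\Delta(J)\le2B|J|$. Changing $y_{ij}$ changes $\Delta(J^c)$ by at most $2B/n_i$. Hence, with probability at least $1-\delta$,

$$\Delta(J^c)\le\mathbb E\Delta(J^c)+2B\sqrt{\tau\,v(J^c)} .$$

Because the $\xi_i$ are independent and centered, Jensen's inequality gives $\mathbb E\Delta(J^c)\le\mathbb E\Delta([n])$. Adding the two parts and dividing by $n$ completes the proof. ∎

### B.2 Proof of Theorem 2

If $\rho=0$, then $D_2=0$, so assume $\rho>0$. The matrices $x_i\mu(x_i)^\top$ are i.i.d. with Frobenius norm at most $\rho$. Cauchy–Schwarz therefore gives $\mathbb ED_2\le C\rho/\sqrt n$.

By (2), $|g_L(x,\mu(x))|\le B\beta$, so $D_2\le2B\beta$. Symmetrization and Lemma 2, with $z_i=\mu(x_i)$ and $b_i=\beta$, give

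$$\mathbb ED_2\le4\sqrt\pi\,B\sqrt{(\beta^2p+\rho^2q)/n}.$$

Thus $\mathbb ED_2\le10B\Phi_2$.

Changing one query changes $D_2$ by at most $2B\beta/n$. With probability at least $1-\delta$, we thus have $D_2\le\mathbb ED_2+2B\beta\sqrt{\tau/n}$. Together with $D_2\le2B\beta$, this proves the theorem. ∎

### B.3 Two Lemmas for the Lower Bounds

In our constructions a query carries an observed *label* from a finite set. The label determines the query vector and the law of its documents. This does not enlarge the setting, for the following reason. Multiply the query vector of each label by a factor in $[1-\zeta,1]$, chosen so that distinct labels give distinct vectors. This is possible because grid queries are nonzero and $c\mathcal X\subset\mathcal X$. The result satisfies Assumption 1 and has the same conditional means $\mu$. Both $U$ and $\hat U$ change by at most $\zeta B$, uniformly in $L$. Letting $\zeta\to0$ transfers each lower bound.

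**Lemma 3** *Let $k_i$ and $l_{ij}$ be uniform on $[s]$ and $[t]$, independent of one another and of the signs $\sigma_{ij}$. Put*

$$Z_{kl}=\sum_{i,j}\frac{\sigma_{ij}}{nn_i}\mathbf 1\{k_i=k,\ l_{ij}=l\}.$$

*(i) We have $\sum_{k,l}\mathbb E|Z_{kl}|\ge\Psi(t,st)/10$.*

*(ii) For every integer $t\ge1$, $\ \Pr\big(\sum_{i,j}\frac{\sigma_{ij}}{nn_i}\ge\frac{\Psi(t,t)}{20}\big)\ge(3/32)^t$.*

**Proof** (i) Put $K=st$ and

$$X_i=\frac1{n_i}\sum_j\sigma_{ij}\mathbf 1\{k_i=1,\ l_{ij}=1\},\qquad M=\mathbb E\Big|\sum_iX_i\Big| .$$

We must show that $n\Psi(t,K)\le10KM$. The $X_i$ are independent and symmetric, so every subsum has mean absolute value at most $M$.

Let $c_i=\min(1,\sqrt{t/n_i})$ and $h_i=\max(1/n_i,1/\sqrt{tn_i})$, so that $c_ih_i=1/n_i$. Direct computation gives

$$\mathbb EX_i^2=\frac1{Kn_i},\qquad\mathbb EX_i^4\le\Big(\frac1{n_i^2}+\frac3{tn_i}\Big)\mathbb EX_i^2\le4h_i^2\,\mathbb EX_i^2,$$

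$$\Pr(X_i\ne0)\le\pi_i:=\frac{\min(n_i,t)}K=\frac{c_i}{Kh_i}.$$

Hölder's inequality states that $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$. It yields $M\ge\mathbb E|X_i|\ge c_i/(2K)$.

Order the queries so that $h_1\ge\dots\ge h_n$. Let $J=[m]$ be the longest initial segment, possibly empty, with $\sum_{i\in J}\pi_i\le1/2$. Restricting to the events on which exactly one $X_i$ with $i\in J$ is nonzero gives

$$M\ge\mathbb E\Big|\sum_{i\in J}X_i\Big|\ge\frac12\sum_{i\in J}\mathbb E|X_i|,\qquad\text{hence}\qquad\sum_{i\in J}c_i\le4KM .$$

If $m=n$, we are done. Otherwise put $h=h_{m+1}$. By maximality,

$$\frac12<\sum_{i\le m+1}\pi_i\le\frac1{Kh}\sum_{i\le m+1}c_i\le\frac{6M}h,$$

so $h\le12M$. The sum $Y=\sum_{i>m}X_i$ has variance $V=v(J^c)/K$ and satisfies $\mathbb EY^4\le3V^2+4h^2V$. Hölder's inequality now gives $V^2\le3VM^2+576M^4$, which forces $V\le36M^2$. Therefore

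$$n\Psi(t,K)\le\sum_{i\in J}c_i+K\sqrt V\le10KM .$$

(ii) Apply (i) with $s=1$, and fix values of the $l_{ij}$ for which $\sum_l\mathbb E_\sigma|Z_{1l}|\ge\Psi(t,t)/10$. The $Z_{1l}$ are now independent Rademacher sums, so $\mathbb EZ_{1l}^4\le3(\mathbb EZ_{1l}^2)^2$. Paley–Zygmund for $Z_{1l}^2$ with $c=1/4$, together with symmetry, gives $\Pr(Z_{1l}\ge\frac12\mathbb E|Z_{1l}|)\ge3/32$. The claim follows by intersecting these $t$ events. ∎

**Lemma 4** *Suppose that a full model has an $(s,t,w)$-grid, and let $\gamma=\min(1,\rho\sqrt{tw})$. Every algorithm has worst-case expected excess risk on $\mathcal P_\rho$ at least*

$$\frac B{12}\max\Big\{\gamma\min\big(1,\sqrt{s/n}\big),\ \min\big(\gamma,\sqrt{st/N_+}\big)\Big\}.$$

**Proof** We construct two families indexed by $\varepsilon\in\{\pm1\}^{s\times t}$. In both, the query is $x^k$ with $k$ uniform, and each document draws its own uniform pair $(l,j)$. For $0\le\eta\le1/2$, the Kullback–Leibler divergence between signs of means $\eta$ and $-\eta$ is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$.

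*Noise in the queries.* Let $\eta=\frac13\min(1,\sqrt{s/n})$ and $\theta=\gamma\eta$. The label is $(k,\omega)$, where, given $k$, the signs $\omega_1,\dots,\omega_t$ are independent with means $\eta\varepsilon_{kl}$. The document is $\omega_ly^{klj}$, and $r\equiv\gamma$. Then $\|\mu\|=\gamma/\sqrt{tw}\le\rho$. Given the labels, the law of the documents does not depend on $\varepsilon$. Flipping one entry of $\varepsilon$ therefore changes the sample law by divergence at most $4n\eta^2/s\le4/9$.

*Noise in the documents.* Let $\theta=\frac13\min(\gamma,\sqrt{st/N_+})$. The label is $k$. The document is $y^{klj}$ times a fresh sign of mean $\theta\varepsilon_{kl}$, and $r\equiv1$. Then $\|\mu\|=\theta/\sqrt{tw}\le\rho$. By the chain rule, flipping one entry gives divergence at most $4\theta^2N_+/(st)\le4/9$.

In both families,

$$U(L)=\frac\theta{st}\sum_{k,l}\varepsilon_{kl}\,\bar g_{kl}(L),\qquad\text{where }\ \bar g_{kl}(L)=\frac1w\sum_jg_L(x^k,y^{klj})\in[-B,B].$$

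The grid property gives $\max_LU=\theta B$. Hence the excess risk of $\hat L$ is at least

$$\frac{\theta B}{st}\,\#\{(k,l):\varepsilon_{kl}\,\bar g_{kl}(\hat L)\le0\}.$$

By Pinsker's inequality, sample laws whose indices differ in one entry are within total variation $\sqrt{2/9}<1/2$. For uniform $\varepsilon$, each pair $(k,l)$ is therefore counted with probability at least $1/4$. The average excess risk is at least $\theta B/4$. ∎

### B.4 Proofs of Theorems 4 and 5

We prove Theorem 5 first, since Theorem 4 uses it.

**Proof of Theorem 5** The excess risk of an empirical maximizer is at most $2D(\mathcal S)$. By (2), it is also at most $2B\beta$. Theorems 1 and 2 and inequality (3) give the upper bound.

For the lower bound we may assume $\rho>0$. Both grids of Definition 1 have $\gamma\ge\beta/\sqrt2$. Applied to them, Lemma 4 gives lower bounds of orders

$$B\min\big(\beta,\beta\sqrt{p/n}\big),\qquad B\min\big(\beta,\sqrt{p/N_+}\big),\qquad B\min\big(\beta,\sqrt{q/N_+}\big).$$

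For a fourth bound, let $u=\min(t_2,\lceil\rho^{-2}\rceil)$. From the documents of each query in the second grid, form $\lfloor t_2/u\rfloor$ disjoint groups of size $u$, and repeat the query once for each group. This produces an $(s',u,1)$-grid with $s'u\ge q/4$.

For this grid, $\gamma=\min(1,\rho\sqrt u)\ge\beta/\sqrt2$, because either $u=t_2$ or $\gamma=1$. Also $\rho^2u\le2$, so $\gamma\ge\rho\sqrt{u/2}$. Consequently,

$$\gamma\min\big(1,\sqrt{s'/n}\big)\ge\min\big\{\beta/\sqrt2,\ \rho\sqrt{q/(8n)}\big\}.$$

Lemma 4 thus gives a bound of order $B\min(\beta,\rho\sqrt{q/n})$. The largest of the four bounds is $\gtrsim B\Lambda(N_+)$. ∎

**Proof of Theorem 4** The upper bounds follow from Theorems 1–3. For the lower bounds it suffices to attain each term separately, since a maximum of boundedly many nonnegative terms is comparable to their sum.

*Expectation.* On an $(s,t,w)$-grid, take $x_i=x^{k_i}$, $y_{ij}=\sigma_{ij}\,y^{k_il_{ij}1}$ and $r\equiv1$, with the variables of Lemma 3. Then $\mu=0$ and $U=0$. Choosing $\varepsilon_{kl}$ to be the sign of $Z_{kl}$ gives $D(\mathcal S)\ge B\sum_{k,l}|Z_{kl}|$. Apply Lemma 3(i) to the two grids of Definition 1 and use (6). This gives $\sup\mathbb ED(\mathcal S)\gtrsim B\Phi_1$.

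The excess risk of an empirical maximizer is at most $2D(\mathcal S)$. Theorem 5 therefore gives $\sup\mathbb ED(\mathcal S)\gtrsim B\Lambda(N_+)\ge B\Phi_2$. This proves the first assertion.

*From expectation to probability.* For $\tau\ge1$, (6) and $p\ge1$ imply $\Gamma\le\sqrt\tau\,\Phi$. Theorem 3 then yields

$$\Pr\big(D(\mathcal S)>12B\Phi\sqrt\tau\big)\le2e^{-2\tau}\qquad\text{for all }\tau\ge1 .$$

Hence $\mathbb ED(\mathcal S)^2\lesssim B^2\Phi^2$ throughout $\mathcal P_\rho$. Choose a distribution with $\mathbb ED(\mathcal S)\gtrsim B\Phi$. By Paley–Zygmund, there are absolute constants $c_1,c_2>0$ with $\Pr(D(\mathcal S)\ge c_1B\Phi)\ge c_2$. Set $\delta_0=\min(c_2/3,e^{-4})$. Then $\mathfrak D_\delta\ge c_1B\Phi$ for $\delta\le\delta_0$.

*Confidence terms.* For $\delta\le\delta_0$ we have $\tau\ge2$. Put $t=\lfloor\tau/2\rfloor\ge\tau/4$. Then

$$(3/32)^t\ge e^{-1.2\tau}>2e^{-2\tau}=2\delta .$$

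Use the first grid, the single query $x^1$, and a fixed $L$ realizing $\varepsilon_{11}=1$.

First take $y_{ij}=\sigma_{ij}y^{111}$ and $r\equiv1$. Then $\mu=0$, $U(L)=0$ and $\hat U(L)=B\sum_{i,j}\sigma_{ij}/(nn_i)$. Lemma 3(ii) and (6) give $\mathfrak D_\delta\ge B\Gamma_1/40$.

Next give query $i$ a uniform sign $\omega_i$ as its label. Draw its documents uniformly from $\{\omega_iy^{11j}:j\le w_1\}$, and set $r\equiv\gamma=\min(1,\rho\sqrt{w_1})\ge\beta/\sqrt2$. Then $\|\mu\|\le\rho$, $U(L)=0$ and $\hat U(L)=\gamma B\sum_i\omega_i/n$. Apply Lemma 3(ii) to the design with all $n_i=1$, for which $\Psi(t,t)=\min(1,\sqrt{t/n})$. This gives $\mathfrak D_\delta\gtrsim B\Gamma_2$. ∎

### B.5 Proofs of Theorems 6 and 7

It suffices to compute the parameters and exhibit the grids. The displayed rates then follow from Theorem 4 and (3). For $\rho=1$ we also use $N\ge n$, which gives $\Phi+\Gamma\asymp\min\{1,\sqrt{(p+q+\tau)/n}\}$.

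**Proof of Theorem 6** Orthonormal columns give $B_x=B_y=A_y=1$ and $F_x=F_y=\sqrt d$, so $\beta=\rho$. Take $x^k=e_k$ and $y^{k11}=e_k$ for $k\le d$. The mappings

$$L_x=[\varepsilon_1e_1,\dots,\varepsilon_de_d],\qquad L_y=[e_1,\dots,e_d]$$

show that this is a $(d,1,1)$-grid. It serves as both grids of Definition 1. ∎

**Proof of Theorem 7** Every row of $L_x$ has Euclidean norm at most $\kappa_x$. Hence $F_x\le\kappa_x\sqrt{d_x}$ and $\|L_x^\top x\|\le\kappa_x\|x\|_1\le\kappa_x\sqrt{m_x}$. The rank-one matrix with all rows equal to $\kappa_xe_1^\top$ attains both bounds. The same argument gives $B_y=\kappa_y\sqrt{m_y}$ and $A_y=F_y=\kappa_y\sqrt{d_y}$.

Choose $\lfloor p\rfloor$ disjoint blocks of $m_x$ query coordinates, and let $u_k$ be their indicator vectors scaled to unit length. Define $v_l$, $l\le\lfloor q\rfloor$, in the same way for documents. Given signs $\varepsilon_k$ and $\varepsilon'_l$, set the rows of $L_x$ in block $k$ to $\varepsilon_k\kappa_xe_1^\top$ and the rows of $L_y$ in block $l$ to $\varepsilon_l'\kappa_ye_1^\top$. Set all other rows to zero. Then

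$$g_L(u_k,v_l)=B\varepsilon_k\varepsilon_l' .$$

Fixing $\varepsilon'\equiv1$ gives a $(\lfloor p\rfloor,1,\lfloor q\rfloor)$-grid. Using only $u_1$, with $\varepsilon_1=1$, gives a $(1,\lfloor q\rfloor,1)$-grid. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, the model is full. ∎

Finally, we construct the intermediate models of Section 4.2. Let $p,q,a$ be positive integers with $a\le q\le pa$, and let $d\ge p$. Take

$$\mathcal X=\{ce_k:0<c\le1,\ k\le p\}\subset\mathbb R^p,\qquad\mathcal Y=\{\pm e_l:l\le q\}\subset\mathbb R^q .$$

Require all rows of both mappings to have norm at most one, and require $\|L_y\|_{\rm op}\le\sqrt a$.

Divide the rows of $L_y$ into $\lfloor q/a\rfloor$ groups of size $a$ and at most one smaller group. Assign $\pm e_k^\top$, with arbitrary signs, to the rows of group $k$, and let row $k$ of $L_x$ be $e_k^\top$. This shows that the effective dimensions are exactly $p,q,a$, and it gives a $(\lfloor q/a\rfloor,a,1)$-grid. Assigning $\varepsilon_ke_1^\top$ to row $k$ of $L_x$, $e_1^\top$ to the first $a$ rows of $L_y$, and zero to its other rows gives a $(p,1,a)$-grid. The model is therefore full.

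## References

T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *JMLR*, 14, 2013.

W. Chen, T.-Y. Liu, and Z. Ma. Two-layer generalization analysis for ranking using Rademacher average. In *NIPS*, 2010.

W. B. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*, 17(2):789–808, 1989.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. In *ICML*, 2023. arXiv:2302.12383.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 17, 2016.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

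S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109:517–522, 1990.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.

M. Sun, Y. Yuan, J. Huang, and R. Han. When does dense retrieval need asymmetric geometry? A bias-variance theory of shared and dual projections. arXiv:2609.32488, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. Wu, Z. Lu, and H. Li. Learning bilinear model for matching queries and documents. *JMLR*, 14:2519–2548, 2013.

Z. Zhao and S. Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.
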